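# Probabilistic Diameter-Based Active Learning Can Be Exponentially Slower than Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted active learning chooses experiments to reduce a user-specified risk. Tosh, Tec and Tansey (2022) proposed PDBAL for this task, analyzed it under restrictions on the entropy of the responses, and suggested that these restrictions may be artifacts of the analysis. We show that the algorithm itself fails without them. In well-specified Bayesian logistic regression with queries on the unit sphere, PDBAL needs $\exp((C+o(1))/\epsilon^2)$ queries to estimate the coefficients, or even one of them, to accuracy $\epsilon$. We determine $C$ exactly. Random sampling needs $O(1/\epsilon^2)$ queries. With fresh pools of $B$ candidates PDBAL loses a factor of order at least $B^2$, and on a fixed finite pool it is almost surely inconsistent. No replacement for its entropy term makes PDBAL consistent on all finite problems. If all three posterior samples in the score may be reweighted, exactly one weighting does, and it also restores the optimal rate in logistic regression.

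## 1 Introduction

Adaptive experiments are harder to run than randomized ones. A scientist who accepts that cost expects at least to do no worse than random sampling, especially when the model is correct and the algorithm has been told what to estimate.

Probabilistic Diameter-based Active Learning (PDBAL; Tosh, Tec and Tansey, 2022) was designed for this situation. The user supplies a Bayesian model and a distance between parameters. PDBAL scores each query by a distance-weighted product of three likelihoods, with an entropy factor to compensate for noise. Its upper bound assumes that the entropy of a response does not depend on the parameter, and the accompanying lower bounds also assume that this entropy is small. On the evidence of simulations that include logistic regression, the authors suggest that these restrictions may belong to the proofs and not to the method.

A toy example gives reason for doubt. A coin has bias $0.8$ or $0.9$, and we want to know which. We may toss this coin or an unrelated fair one. Measured in units of the current average diameter, the PDBAL score of the fair coin is $1$. The score of the informative coin lies between $1.24$ and $1.58$ for every prior. Lower scores are preferred, so PDBAL tosses the fair coin forever.

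Our main result shows that the defect matters in a standard model where every query is informative. Consider logistic regression in $\mathbb R^p$ with a standard normal prior and unit-length queries, and ask PDBAL to estimate a linear function $L\theta^\star$ of the coefficients. We prove that, almost surely,
$$
\text{avg-diam}(\pi_n)\ \sim\ \frac{2\,\|L\theta^\star\|}{\sqrt{\pi\,(p-1)\log n}} .
$$
Random sampling achieves $O(n^{-1/2})$. The entropy factor pulls the queries onto the decision boundary, where they reveal the direction of $\theta^\star$ but very little about its length.

We then ask how far the method can be repaired. Among all ways of attaching weights to the three likelihoods, there is only one consistent choice up to scaling: divide each likelihood by its $\ell_3$ norm. This rule agrees with PDBAL for Gaussian noise of fixed variance, and it attains the rate $n^{-1/2}$ in logistic regression.

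### 1.1 Related work

**Diameter-based and greedy active learning.** PDBAL extends the methods of Tosh and Dasgupta (2017) and Tosh and Hsu (2020), and it underlies the drug-screening platform of Tosh et al. (2025). The lower bounds of Tosh, Tec and Tansey (2022) apply to all strategies when few queries split the posterior, so they do not separate PDBAL from other strategies. Mussmann (2026) gives a tight approximation ratio for a different greedy rule, myopic risk minimization, in Bayesian linear regression. We know of no earlier rate for PDBAL with parameter-dependent entropy.

**Designs that concentrate at a root.** The closest precedent for our logarithm is in one-dimensional stochastic approximation. Lai and Robbins (1979, 1981) showed that the squared distances from efficient design points to the root sum to order $\log n$, and they studied the resulting slope estimates. Wu (1985) and Ying and Wu (1997) treat binary responses. Those designs are built to find the root. Here we must prove that a rule aimed at the coefficients is driven to a hyperplane, explores all of it, and stays close enough for an exact constant to emerge. Our information accounting is in the spirit of Clarke and Barron (1990), and the determinant arguments are standard (Wynn, 1970; Lai and Wei, 1982).

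**Scoring rules.** Dividing a likelihood by a power norm is the device behind the pseudospherical scoring rules (Good, 1971; Gneiting and Raftery, 2007). The normalization is therefore not new. Our contribution is that consistency of diameter-based selection forces it.

## 2 Setting

A parameter $\theta^\star$ is drawn from a prior $\pi_0$. In round $n$ the learner chooses $x_n\in\mathcal X$ and receives a fresh response $y_n\sim P_{\theta^\star}(x_n)$. Queries may be repeated. We write $\pi_n$ for the posterior and reserve $\pi$ for the number. The symbol $\mathbb E_n$ denotes expectation over independent draws $\theta,\theta',\theta''\sim\pi_n$. Given a distance $d$, define
$$
D_n=\text{avg-diam}(\pi_n)=\mathbb E_n\, d(\theta,\theta'),\qquad T_\epsilon=\min\{n: D_n\le\epsilon\}.
$$

Except in Theorem 10, we work in the following **logistic model**.

- The dimension is $p\ge2$, the prior is $\mathcal N(0,I_p)$, and $\mathcal X$ is a compact subset of the unit sphere $\mathbb S^{p-1}$.
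- For $y\in\{-1,1\}$, $P_\theta(y;x)=1/(1+e^{-y\langle x,\theta\rangle})$.
- The distance is $d(\theta,\theta')=\psi(\|L(\theta-\theta')\|)$, where $L$ is any nonzero matrix and $\psi(r)$ is either $r$ or $1-e^{-r}$.

Taking $L=I$ and $\psi(r)=r$ gives the Euclidean objective in the simulations of Tosh, Tec and Tansey. A coordinate projection $L$ targets a subset of the coefficients. The second choice of $\psi$ keeps $d$ in $[0,1]$, as their definition of a risk-aligned distance requires.

## 3 The PDBAL score

PDBAL chooses $x_{n+1}$ to minimize
$$
s_n(x)=\mathbb E_n\Big[d(\theta,\theta')\,e^{2H(P_{\theta''}(x))}\sum_y P_\theta(y;x)P_{\theta'}(y;x)P_{\theta''}(y;x)\Big],\tag{1}
$$
where $H$ is Shannon entropy. Ties may be broken in any measurable way. We will use the normalized quantities $S_n(x)=s_n(x)/D_n$ and $f=d(\theta,\theta')/D_n$.

**Logistic responses.** For a given $x$, write $\ell=\langle x,\theta\rangle$ and $a=\tanh(\ell/2)$, with primes for the other two samples. Let $g(\ell)$ be $\log 2$ minus the entropy of a response with logit $\ell$. Define
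$$
G(\ell,\ell',\ell'')=\big(1+aa'+(a+a')a''\big)e^{-2g(\ell'')},\qquad \Phi(\ell)=G(\ell,\ell,\ell).
$$

**Proposition 1.** *In the logistic model, $S_n(x)=\mathbb E_n[f\,G(\ell,\ell',\ell'')]$. Moreover:*

*(a) $0\le g(\ell)\le \ell^2/8$, and $g(\ell)\sim\ell^2/8$ as $\ell\to0$.*

*(b) $G$ is real analytic with bounded derivatives up to order three. Its second-order Taylor polynomial at the origin is $1+\frac14\big(\ell\ell'+(\ell+\ell')\ell''-\ell''^2\big)$.*

*(c) For each $R>0$ there are $c_1,c_2>0$ such that $c_1\ell^2\le\Phi(\ell)-1\le c_2\ell^2$ for $|\ell|\le R$.*

Part (c) is the source of the trouble. A query whose logit is known exactly teaches nothing, yet its score $\Phi(\ell)$ depends on that logit. This preference persists as the posterior contracts, while the reward for being informative shrinks.

**Reweighted scores.** For a finite response set, let $\Delta$ be the set of strictly positive distributions on it. Given arbitrary functions $\alpha,\omega:\Delta\to(0,\infty)$, the *$(\alpha,\omega)$-rule* minimizes
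$$
\mathbb E_n\big[d(\theta,\theta')F\big(P_\theta(x),P_{\theta'}(x),P_{\theta''}(x)\big)\big],\qquad F(q,q',q'')=\alpha(q)\alpha(q')\omega(q'')\sum_y q_yq'_yq''_y .
$$
PDBAL has $\alpha=1$ and $\omega=e^{2H}$. We call the choice $\alpha(q)=\omega(q)=1/\|q\|_3$ the *Hölder rule*. Since $\|q\|_3^3$ is the triple product of $q$ with itself, any closed form for the sum in (1) also gives these weights.

The appendix contains all proofs.

## 4 Theory

### 4.1 Terminology

Let $\mu_n$ and $\Sigma_n$ be the mean and covariance of $\pi_n$, and let $\tau_n^2$ be the largest eigenvalue of $L\Sigma_nL^\top$. The *design matrix* is
$$
\Lambda_n=I+\tfrac14\sum_{t\le n}x_tx_t^\top,
$$
with eigenvalues $1\le\lambda_{1,n}\le\dots\le\lambda_{p,n}\le1+n$.

A unit vector $x$ has *margin* $z_n(x)=\langle x,\mu_n\rangle$ and *variance* $v_n(x)=x^\top\Sigma_nx$. We abbreviate $z_n=z_n(x_{n+1})$ and $v_n=v_n(x_{n+1})$. The predictive mean of $y_{n+1}$ is $m_n=\mathbb E_n\tanh(\langle x_{n+1},\theta\rangle/2)$. Finally, put
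$$
u=\frac{\theta^\star}{\|\theta^\star\|},\qquad Q_n=\tfrac14\sum_{t\le n}\langle x_t,\theta^\star\rangle^2,\qquad\text{so that}\quad u^\top\Lambda_nu=1+\frac{Q_n}{\|\theta^\star\|^2}.\tag{2}
$$
Thus $Q_n$ measures the information collected about the length of $\theta^\star$.

All statements about the logistic model hold almost surely. The letters $K$ and $c$ denote finite positive constants that may change from line to line. Like the constants in $O(\cdot)$, they may depend on the realization of the whole process, but not on $n$ or $x$.

The first two lemmas hold for every querying strategy.

**Lemma 2.** *(a) $\mu_n$ and $\Sigma_n$ converge, and $\mu_n\to\theta^\star$ if $\Sigma_n\to0$. There is a finite $R$ with $\pi_n(\|\theta\|\le R)\ge1/2$ for all $n$.*

*(b) $\Lambda_n^{-1}\preceq\Sigma_n\preceq K\Lambda_n^{-1}$.*

*(c) $\sum_{t<n}v_t=O(\log n)$.*

*(d) $\frac12\psi(\tau_n/4)\le D_n\le\sqrt{2p}\,\tau_n$ and $\mathbb E_nf^2\le K$.*

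*(e) $\langle x_{n+1},\theta^\star\rangle=z_n+O(\sqrt{v_n}\log n)$.*

By (b) and (d), every strategy has $D_n\ge c(1+n)^{-1/2}$. Independent queries from a distribution whose support spans $\mathbb R^p$ give $\lambda_{1,n}\ge cn$. So random sampling has $T_\epsilon=\Theta(\epsilon^{-2})$.

**Lemma 3.** *For every unit vector $x$:*

*(a) $|S_n(x)-\Phi(z_n(x))|\le K\big(|z_n(x)|\sqrt{v_n(x)}+v_n(x)\big)$.*

*(b) If $\mathbb E_n\tanh(\langle x,\theta\rangle/2)=0$, then $S_n(x)\le1-c\,v_n(x)$.*

### 4.2 Lower bounds

Our main theorem gives the asymptotic query complexity of PDBAL exactly on the logarithmic scale.

**Theorem 4.** *Run PDBAL in the logistic model with $\mathcal X=\mathbb S^{p-1}$. Almost surely, $L\theta^\star\neq0$,*
$$
\lim_{n\to\infty}\sqrt{\log n}\;D_n=\frac{2\|L\theta^\star\|}{\sqrt{\pi(p-1)}},\qquad\text{and}\qquad\lim_{\epsilon\to0}\ \epsilon^2\log T_\epsilon=\frac{4\|L\theta^\star\|^2}{\pi(p-1)} .
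$$

The proof has three steps.

1. The queries stay near the estimated decision boundary, and they explore $p-1$ directions.
2. Learning those directions forces $Q_n\ge(p-1-o(1))\log n$, so the posterior does contract.
3. Once it contracts, the margins become negligible and the bound on $Q_n$ becomes an equality.

The first step is the following consequence of Lemma 3.

**Lemma 5.** *In the setting of Theorem 4, $z_n^2+1/\lambda_{2,n}\le Kv_n$.*

The second step evaluates the likelihood ratio between $\theta^\star$ and a fair coin in two ways.

**Lemma 6.** *For every strategy, as $n\to\infty$ through powers of two,*
$$
\sum_{t\le n}g(\langle x_t,\theta^\star\rangle)+o(Q_n)=\tfrac12\log\det\Lambda_n+J_n+O(\log\log n),
$$
*where $-K\le J_n\le K+2\sum_{t<n}m_t^2$.*

**Lemma 7.** *In the setting of Theorem 4,*
$$
\log\det\Lambda_n\sim(p-1)\log n,\qquad \sqrt{\lambda_{1,n}}\,\Lambda_n^{-1/2}\to uu^\top,\qquad \lambda_{1,n}\ge\frac{(p-1-o(1))\log n}{\|\theta^\star\|^2}.
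$$

The third step shows that $J_n$ is negligible.

**Lemma 8.** *In the setting of Theorem 4, the law of $\xi=\Lambda_n^{1/2}(\theta-\mu_n)$ under $\pi_n$ converges to $\mathcal N(0,I)$, and each of its moments is bounded in $n$. Moreover, $m_n^2=o(v_n)$.*

In practice PDBAL selects from finitely many candidates. A fresh random pool limits the damage only because it keeps the algorithm from finding the queries it prefers. A fixed pool makes the failure permanent.

**Theorem 9.** *Run PDBAL in the logistic model.*

*(a) Suppose each query is selected from $B$ fresh independent uniform points of $\mathbb S^{p-1}$. There is a positive function $\kappa$, independent of $B$, $p$ and $L$, such that almost surely*
$$
\liminf_{n\to\infty}\sqrt n\,D_n\ \ge\ \kappa(\|\theta^\star\|)\,B\,\|L\theta^\star\| .
$$

*(b) Suppose $\mathcal X$ is finite, no two of its points are parallel, and $L$ is injective. Then $\inf_nD_n>0$ almost surely.*

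In (a), $T_\epsilon$ is at least of order $B^2/\epsilon^2$ as $\epsilon\to0$, whereas random selection does not depend on $B$. Part (a) also holds for the Monte Carlo version of PDBAL with a fixed number of posterior samples, when the sum over $y$ and the entropy factor are evaluated exactly.

### 4.3 Upper bounds

One might try to fix PDBAL by replacing $e^{2H(q)}$ with $1/\sum_yq_y^3$, which makes $\Phi$ constant. The next theorem shows that neither this nor any other replacement suffices.

A *finite problem* consists of finite sets of parameters and queries, response distributions in $\Delta$, a prior, and a symmetric $d$ with values in $[0,1]$. We require that whenever $d(\theta,\theta')>0$, some query has $P_\theta(x)\ne P_{\theta'}(x)$. A rule is *consistent* if $D_n\to0$ almost surely on every finite problem.

**Theorem 10.** *Fix a finite response set with at least two elements. The $(\alpha,\omega)$-rule is consistent if and only if $\alpha(q)\|q\|_3$ and $\omega(q)\|q\|_3$ are both constant. In every other case, there is a finite problem with two parameters and two queries on which the rule repeats an uninformative query forever.*

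No regularity of $\alpha$ or $\omega$ is assumed. The one surviving rule also removes the failures in Theorems 4 and 9(b).

**Theorem 11.** *In the logistic model, if $\mathcal X$ spans $\mathbb R^p$, then the Hölder rule has $D_n=\Theta(n^{-1/2})$ almost surely.*

## 5 Discussion

The near-optimality of PDBAL does not extend to general likelihoods. Our theorems do not contradict those of Tosh, Tec and Tansey, whose equal-entropy assumption fails in logistic regression. They also suggest why simulations can miss the problem. Four of the five objectives in that study are unchanged when $\theta$ is multiplied by a positive number, and the slowly learned quantity is exactly this scale.

**Limitations.** Our rates are asymptotic at fixed dimension. We do not quantify when they take effect, and we report no experiments. Theorem 4 concerns exact minimization of the exact score. For the Hölder rule we prove consistency and the optimal exponent of $n$, but make no claim about its dependence on dimension or on the target.

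**Practical impact.** For Gaussian noise with one known variance, the weights of both rules are constant and they select the same queries. For binary responses, our results favor the Hölder weights, particularly when effect sizes matter.

## A Proofs from Section 3

### A.1 Proof of Proposition 1

Since $P_\theta(y;x)=(1+ya)/2$, the sum in (1) equals $\frac14(1+aa'+(a+a')a'')$. The entropy factor is $4e^{-2g(\ell'')}$. This gives the formula for $S_n$.

We have $g(0)=0$ and $g'(\ell)=(\ell/4)\operatorname{sech}^2(\ell/2)$, which proves (a). Both $g$ and $\tanh$ are bounded and real analytic, with bounded derivatives of every order. Substituting $a=\ell/2+O(\ell^3)$ and $e^{-2g(\ell)}=1-\ell^2/4+O(\ell^4)$ proves (b).

For (c), let $q$ be the response distribution with logit $\ell$. Jensen's inequality gives
$$
\sum_yq_y^3=\sum_yq_ye^{2\log q_y}\ge e^{-2H(q)},
$$
strictly unless $q$ is uniform. So $\Phi(\ell)>1$ for $\ell\ne0$. By (b), $\Phi(\ell)-1\sim\ell^2/2$ at zero. Compactness finishes the proof. ∎

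## B Proofs from Section 4

We use three standard facts.

**(F1)** Linear images of log-concave laws are log-concave. A real log-concave $Z$ with variance $\sigma^2>0$ has density at most $1/\sigma$ and satisfies $\Pr(|Z-\mathbb EZ|>t\sigma)\le e^{1-t}$. A log-concave density on $\mathbb R^p$ with identity covariance is bounded by a constant depending only on $p$ (Lovász and Vempala, 2007, Section 5).

**(F2)** Let $\Lambda\succ0$, and consider a density proportional to $e^{-U}$ on a convex set, with $U$ smooth and strongly convex. If $\nabla^2U\succeq\Lambda$, its covariance is $\preceq\Lambda^{-1}$ (Brascamp and Lieb, 1976). If the set is $\mathbb R^p$ and $\nabla^2U\preceq\Lambda$, its covariance is $\succeq\Lambda^{-1}$ (the Cramér–Rao inequality for translations).

**(F3)** A square-integrable martingale with predictable variation $V_n$ is $o(V_n)+O(1)$ almost surely (Williams, 1991, Chapter 12).

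In the logistic model, $U_n=-\log\pi_n$ has Hessian
$$
\nabla^2U_n(\theta)=I+\tfrac14\sum_{t\le n}\operatorname{sech}^2(\langle x_t,\theta\rangle/2)\,x_tx_t^\top,\tag{3}
$$
so $\pi_n$ is log-concave. Let $\mathcal F_n$ be the learner's information just before it sees $y_{n+1}$. The conditional law of $\theta^\star$ given $\mathcal F_n$ is $\pi_n$.

### B.1 Proof of Lemma 2

(a) By martingale convergence, $\mu_n$ and $\Sigma_n$ converge to the conditional mean and covariance of $\theta^\star$ given $\mathcal F_\infty$. Where this covariance vanishes, the mean equals $\theta^\star$. For the last claim, take $R^2=2\sup_n\mathbb E_n\|\theta\|^2$ and apply Markov's inequality.

(b) The lower bound follows from (3) and (F2). On the ball of radius $R$, we have $\nabla^2U_n\succeq\operatorname{sech}^2(R/2)\Lambda_n$. Fix a unit vector $x$. By (F2), the variance of $\langle x,\theta\rangle$ conditional on this ball is at most $\sigma^2:=\cosh^2(R/2)\,x^\top\Lambda_n^{-1}x$.

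By Chebyshev's inequality, $\langle x,\theta\rangle$ lies in some interval of length $4\sigma$ with unconditional probability at least $3/8$. The density bound in (F1) then gives $3/8\le4\sigma/\sqrt{v_n(x)}$, which is the upper bound.

(c) Put $r_t=\frac14x_{t+1}^\top\Lambda_t^{-1}x_{t+1}\le\frac14$. Then
$$
\det\Lambda_{t+1}=(1+r_t)\det\Lambda_t.\tag{4}
$$
Hence $\sum_{t<n}r_t\le2\log\det\Lambda_n\le2p\log(1+n)$. By (b), $v_t\le Kr_t$.

(d) Since $\psi(r)\le r$, we have $D_n^2\le\mathbb E_nd^2\le2p\tau_n^2$. Project $L\theta$ on a top eigenvector of $L\Sigma_nL^\top$ and condition on $\theta'$. The density bound shows that $\|L(\theta-\theta')\|\ge\tau_n/4$ with probability at least $1/2$, which gives the lower bound on $D_n$. Since $\tau_n$ is bounded, $D_n\ge c\tau_n$, and so $\mathbb E_nf^2\le K$.

(e) Given $\mathcal F_n$, the variable $\langle x_{n+1},\theta^\star\rangle$ is log-concave with mean $z_n$ and variance $v_n$. Apply the tail bound in (F1) with $t=2\log n$, and then Borel–Cantelli. ∎

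### B.2 Proof of Lemma 3

Write $z=z_n(x)$, $v=v_n(x)$ and $\delta=\ell-z$. By Cauchy–Schwarz, Lemma 2(d) and (F1),
$$
\mathbb E_n\big[f\,(|\delta|+|\delta'|+|\delta''|)^k\big]\le Kv^{k/2},\qquad k=1,2,3.\tag{5}
$$

(a) By Proposition 1(b), the gradient of $G$ vanishes at the origin and its Hessian is bounded. So the gradient at $(z,z,z)$ is $O(|z|)$. Expand $G$ about that point and apply (5).

(b) We first establish two properties of the weight $f$.

The function $e^{-t\|\cdot\|}$ is positive definite for $t>0$, being the characteristic function of a Cauchy law. Since $\mathbb E_na=0$, it follows that
$$
\mathbb E_n\big[(1-e^{-t\|L(\theta-\theta')\|})\,aa'\big]\le0.
$$
Setting $t=1$, or dividing by $t$ and letting $t\to0$, gives $\mathbb E_n[faa']\le0$ for either choice of $\psi$.

Next, let $h(\theta)$ be the average of $f$ over $\theta'$, so that $\mathbb E_nh=1$. The distance $d$ satisfies the triangle inequality. Averaging $d(\theta',\theta'')\le d(\theta,\theta')+d(\theta,\theta'')$ over $\theta'$ and $\theta''$ gives
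$$
h(\theta)\ge\tfrac12\quad\text{for every }\theta.\tag{6}
$$
Thus $b:=\mathbb E_n[fa]=\mathbb E_n[(h-\frac12)a]$ satisfies $|b|\le\frac12$.

Put $w=e^{-2g(\ell)}\le1$. Since $\theta''$ is independent of $(\theta,\theta')$ and $\mathbb E_na=0$,
$$
\begin{aligned}
S_n(x)&=(1+\mathbb E_n[faa'])\,\mathbb E_nw+2b\,\mathbb E_n[aw]\\
&\le1-\mathbb E_n[(1-w)(1+2ba)]\\
&\le1-\mathbb E_n[(1-w)(1-|a|)].
\end{aligned}
$$
The last integrand is nonnegative, and it is at least $c\ell^2$ when $|\ell|\le R$. By Lemma 2(a) and the density bound, $\sqrt v/8\le|\ell|\le R$ has probability at least $\frac12-\frac14$. ∎

### B.3 Proof of Lemma 5

The margins are bounded by Lemma 2(a). Lemma 3(a), Proposition 1(c) and the AM–GM inequality therefore give
$$
S_n(x_{n+1})\ge1+cz_n^2-Kv_n.
$$
Consider the unit circle in the span of two orthonormal eigenvectors of $\Lambda_n$ for $\lambda_{1,n}$ and $\lambda_{2,n}$. The function $x\mapsto\mathbb E_n\tanh(\langle x,\theta\rangle/2)$ is odd and continuous, so it vanishes at some point $x$ of this circle. There $v_n(x)\ge1/\lambda_{2,n}$ by Lemma 2(b). Minimality and Lemma 3(b) give
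$$
S_n(x_{n+1})\le S_n(x)\le1-c/\lambda_{2,n}.
$$
Comparing the two displays proves the lemma. ∎

### B.4 Proof of Lemma 6

Define $J_n=\sum_{t<n}\log(1+y_{t+1}m_t)$. The marginal likelihood of the first $n$ responses is $2^{-n}e^{J_n}$, so Bayes' rule reads
$$
\sum_{t\le n}\log\big(2P_{\theta^\star}(y_t;x_t)\big)=\log\pi_n(\theta^\star)-\log\pi_0(\theta^\star)+J_n.\tag{7}
$$

*The left side.* With $\ell_t=\langle x_t,\theta^\star\rangle$, its $t$-th term is $g(\ell_t)+(y_t-\tanh(\ell_t/2))\ell_t/2$. Given $\theta^\star$, the second summands form a martingale with predictable variation at most $Q_n$. By (F3), their sum is $o(Q_n)+O(1)$.

*The posterior density.* Let $\zeta_n=\Sigma_n^{-1/2}(\theta^\star-\mu_n)$, and let $\rho_n$ be its conditional density given $\mathcal F_n$. By Lemma 2(b),
$$
\log\pi_n(\theta^\star)=\tfrac12\log\det\Lambda_n+\log\rho_n(\zeta_n)+O(1).
$$
The densities $\rho_n$ are uniformly bounded by (F1). For $n=2^k$,
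$$
\Pr\big(\rho_n(\zeta_n)\le k^{-p-2}\big)\le\Pr(\|\zeta_n\|>k)+(2k)^pk^{-p-2}\le(p+2^p)/k^2.
$$
By Borel–Cantelli, $\log\rho_n(\zeta_n)=O(\log\log n)$ along powers of two.

*The term $J_n$.* Since $\mathbb E[y_{t+1}\mid\mathcal F_t]=m_t\in(-1,1)$, the process $e^{-J_n}$ is a positive martingale. It is almost surely bounded, so $J_n\ge-K$. In the other direction, (F3) gives
$$
J_n\le\sum_{t<n}y_{t+1}m_t=\sum_{t<n}m_t^2+\sum_{t<n}(y_{t+1}-m_t)m_t\le2\sum_{t<n}m_t^2+K.
$$
Substituting these estimates into (7) completes the proof. ∎

### B.5 Proof of Lemma 7

The eigenvalue $\lambda_{2,t}$ is nondecreasing in $t$. Lemmas 5 and 2(c) therefore give $n/\lambda_{2,n}\le\sum_{t<n}1/\lambda_{2,t}=O(\log n)$. Lemmas 5 and 2(e) give $\langle x_{t+1},\theta^\star\rangle^2=O(v_t\log^2t)$, so $Q_n=O(\log^3n)$. By (2), for large $n$,
$$
\lambda_{2,n}\ge cn/\log n,\qquad 1\le\lambda_{1,n}\le u^\top\Lambda_nu=O(\log^3n).\tag{8}
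$$
All eigenvalues are at most $1+n$, so the determinant claim follows.

Let $u_n$ be a unit eigenvector for $\lambda_{1,n}$ with $\langle u_n,u\rangle\ge0$. Then
$$
\|u_n-u\|^2\le2(1-\langle u_n,u\rangle^2)\le\frac{2\,u^\top\Lambda_nu}{\lambda_{2,n}}=O\Big(\frac{\log^4n}{n}\Big).\tag{9}
$$
Together with $\lambda_{1,n}/\lambda_{2,n}\to0$, this proves the second claim.

Now use $g(\ell)\le\ell^2/8$ and $J_n\ge-K$ in Lemma 6. This gives $Q_n\ge(p-1-o(1))\log n$ along powers of two, and hence for all $n$ by monotonicity.

Let $N=\lfloor n/\log^4n\rfloor$. Since $\Lambda_N\preceq\Lambda_n$, (2) and (9) imply
$$
\sqrt{\lambda_{1,n}}\ge\|\Lambda_N^{1/2}u_n\|\ge\|\Lambda_N^{1/2}u\|-\sqrt{1+N}\,\|u_n-u\|\ge\frac{\sqrt{Q_N}}{\|\theta^\star\|}-O(1).
$$
Finally, $\log N\sim\log n$. ∎

### B.6 Proof of Lemma 8

Lemmas 7 and 2 give $\Sigma_n\to0$ and $\mu_n\to\theta^\star$. By Lemma 5, $z_n\to0$, and therefore
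$$
\langle x_n,\theta^\star\rangle\to0.\tag{10}
$$

*Normality.* The vector $\xi$ is log-concave, with mean zero and covariance at most $KI$. By (F1), each of its moments is bounded, and its laws are tight.

On bounded sets of $\xi$, the point $\theta=\mu_n+\Lambda_n^{-1/2}\xi$ tends to $\theta^\star$ uniformly. For any fixed $T$, (3) gives
$$
\big\|I-\Lambda_n^{-1/2}\nabla^2U_n(\theta)\Lambda_n^{-1/2}\big\|\le T/\lambda_{1,n}+\sup_{t>T}\langle x_t,\theta\rangle^2.
$$
Let $n\to\infty$ and then $T\to\infty$, using (10). It follows that, for some vectors $b_n$, the density of $\xi$ is proportional to
$$
\exp\big(\langle b_n,\xi\rangle-\|\xi\|^2/2+o(1)\big),
$$
with the error uniform on bounded sets.

Some fixed ball has probability at least $1/2$ for all $n$. If $b_n\neq0$, its translate by $b_n/\|b_n\|$ has probability at least $\frac12e^{\|b_n\|-O(1)}$, so $b_n$ is bounded. By tightness, every subsequential limit law is $\mathcal N(b,I)$ for some $b$. The means are zero and the second moments are bounded, so $b=0$.

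*The weight $f$ does not shift the mean.* We claim that
$$
\mathbb E_n[f\xi]\to0.\tag{11}
$$
Write $L\Lambda_n^{-1/2}=\eta_nM_n$ with $\|M_n\|=1$ and $\eta_n\to0$. Since $r-r^2\le\psi(r)\le r$,
$$
d(\theta,\theta')/\eta_n=\|M_n(\xi-\xi')\|+O(\eta_n\|\xi-\xi'\|^2).
$$
Along any subsequence on which $M_n\to M$, the left side of (11) tends to
$$
\frac{\mathbb E\big[\|M(Z-Z')\|\,Z\big]}{\mathbb E\|M(Z-Z')\|},
$$
where $Z,Z'$ are independent standard normal vectors. The denominator is positive, and the numerator vanishes by the symmetry $(Z,Z')\mapsto(-Z,-Z')$. This proves (11).

*Negligible margins.* For a unit vector $x$, let $z,v,\delta$ be as in B.2. Expand $G$ at the origin and apply (5):
$$
S_n(x)=1+\tfrac12z^2+z\,\mathbb E_n[f\delta]-\tfrac14x^\top A_nx+O\big((|z|+\sqrt v)^3\big),\tag{12}
$$
where $A_n=\Sigma_n-\mathbb E_n[f(\theta-\mu_n)(\theta'-\mu_n)^\top]$. By (11) and Lemma 2(b), $\mathbb E_n[f\delta]=o(\sqrt v)$ uniformly in $x$. By Cauchy–Schwarz and independence, for all vectors $x,\tilde x$,
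$$
|x^\top A_n\tilde x|\le K\|\Sigma_n^{1/2}x\|\,\|\Sigma_n^{1/2}\tilde x\|.\tag{13}
$$

Take $x=x_{n+1}$, and let $\tilde x$ be its normalized projection onto $\mu_n^\perp$. Since $\mu_n\to\theta^\star\ne0$ and $z_n\to0$, this is defined for large $n$, and $\|x-\tilde x\|=O(|z_n|)=O(\sqrt{v_n})$. Because $\Sigma_n\to0$,
$$
\|\Sigma_n^{1/2}(x-\tilde x)\|=o(\sqrt{v_n}).
$$
Thus $v_n(\tilde x)\sim v_n$, and by (13) the values of the quadratic form $A_n$ at $x$ and $\tilde x$ differ by $o(v_n)$. Also $z_n(\tilde x)=0$. Minimality and (12) yield
$$
0\ge S_n(x)-S_n(\tilde x)=\tfrac12z_n^2+o(v_n).
$$
Hence $z_n^2=o(v_n)$. Taylor's theorem gives $m_n=\tanh(z_n/2)+O(v_n)$, so $m_n^2=o(v_n)$. ∎

### B.7 Proof of Theorem 4

The kernel of $L$ has prior probability zero. Lemmas 8 and 2(c) give $\sum_{t<n}m_t^2=o(\log n)$, so $J_n=o(\log n)$.

We know from B.5 that $Q_n\to\infty$. By (10) and Proposition 1(a), the sum in Lemma 6 is $(\frac12+o(1))Q_n$. Lemmas 6 and 7 then give $Q_n\sim(p-1)\log n$, first along powers of two and then for all $n$ by monotonicity. With (2), this matches the lower bound in Lemma 7:
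$$
\lambda_{1,n}\sim(p-1)\log n/\|\theta^\star\|^2.
$$

Now $\theta-\theta'=\Lambda_n^{-1/2}(\xi-\xi')$ and $r-r^2\le\psi(r)\le r$. By Lemmas 7 and 8,
$$
\sqrt{\lambda_{1,n}}\,D_n\ \to\ \mathbb E\|Luu^\top(Z-Z')\|=\frac{2}{\sqrt\pi}\|Lu\|.
$$
This proves the first limit. Every $D_n$ is positive, so $T_\epsilon\to\infty$ as $\epsilon\to0$. The second limit follows from $D_{T_\epsilon}\le\epsilon<D_{T_\epsilon-1}$. ∎

### B.8 Proof of Theorem 9

On the event $\Sigma_n\to0$, Lemmas 2(a) and 3(a) give
$$
\sup_{\|x\|=1}|S_n(x)-\Phi(\langle x,\theta^\star\rangle)|\to0.\tag{14}
$$

(a) Let $x_{t,1},\dots,x_{t,B}$ be the pool in round $t$. For a unit vector $\nu$, put $W_t(\nu)=\min_j\langle x_{t,j},\nu\rangle^2$. Its mean $\beta>0$ does not depend on $\nu$.

Projecting onto a plane containing $\nu$ shows that $\Pr(|\langle x_{t,j},\nu\rangle|\le r)\ge\frac2\pi\arcsin r\ge r/2$ for $r\in[0,1]$. Hence
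$$
\beta\le\int_0^\infty2re^{-Br/2}\,dr=8/B^2.
$$
The functions $W_t$ are independent, identically distributed and uniformly Lipschitz. Their averages therefore converge to $\beta$ uniformly on the sphere. For any selection rule, this gives $\lambda_{1,n}\ge(\beta/4-o(1))n$, so $\Sigma_n=O(1/n)$ and (14) applies.

Take $c_1,c_2$ from Proposition 1(c) with $R=\|\theta^\star\|$. By (14), the selected point satisfies $\langle x_t,u\rangle^2\le(c_2/c_1)W_t(u)+o(1)$. Thus
$$
\limsup_{n\to\infty}\frac{u^\top\Lambda_nu}{n}\le\frac{2c_2}{c_1B^2}.
$$
Cauchy–Schwarz gives $\Lambda_n^{-1}\succeq uu^\top/(u^\top\Lambda_nu)$, so $\tau_n^2\ge\|Lu\|^2/(u^\top\Lambda_nu)$. Lemma 2(d) gives $D_n\ge(\frac18-o(1))\tau_n$. The claim follows with $\kappa=\sqrt{c_1/(2c_2)}\,/(8\|\theta^\star\|)$.

The Monte Carlo version uses the same sampled triples for every candidate. Up to a common positive factor, its score is a convex combination of values of $G$ at those triples. Since $\Sigma_n=O(1/n)$, the samples converge to $\theta^\star$ by (F1) and Borel–Cantelli. So (14) holds for this score too, and the proof is unchanged.

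(b) For distinct $x,x'\in\mathcal X$, the function $\theta\mapsto\Phi(\langle x,\theta\rangle)-\Phi(\langle x',\theta\rangle)$ is real analytic. It is nonzero at any $\theta$ orthogonal to $x$ but not to $x'$, so its zero set is null. Thus $\Phi(\langle x,\theta^\star\rangle)$ almost surely has a unique minimizer over $\mathcal X$.

If $\Sigma_n\to0$, then by (14) all but finitely many queries equal this minimizer. Since $p\ge2$, $\lambda_{1,n}$ stays bounded, contradicting $\Sigma_n\succeq\Lambda_n^{-1}$. So $\Sigma_n$ almost surely has a nonzero limit. As $L$ is injective, $\inf_n\tau_n>0$, and Lemma 2(d) finishes the proof. ∎

### B.9 Proof of Theorem 10

Write $\bar q=q/\|q\|_3$ and $\mathcal A(q,q',q'')=\sum_y\bar q_y\bar q'_y\bar q''_y$. The factorization of $a^3+b^3+c^3-3abc$ gives
$$
1-\mathcal A=\tfrac16\sum_y(\bar q_y+\bar q'_y+\bar q''_y)\big[(\bar q_y-\bar q'_y)^2+(\bar q'_y-\bar q''_y)^2+(\bar q_y-\bar q''_y)^2\big].\tag{15}
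$$
So $\mathcal A\le1$, with equality exactly when $q=q'=q''$. The map $q\mapsto\bar q$ is Lipschitz on the simplex. Hence, for a constant $C$ depending only on the response set,
$$
1-\mathcal A\le C\big(\|q-q'\|_1^2+\|q'-q''\|_1^2+\|q-q''\|_1^2\big).\tag{16}
$$

*Necessity.* Take $q,q',r\in\Delta$ with $q\ne q'$. Consider two parameters at distance $1$, with prior probabilities $1-\eta$ and $\eta$. One query has response law $r$ under both parameters. The other has laws $q$ and $q'$. Their normalized scores are
$$
F(r,r,r)\qquad\text{and}\qquad(1-\eta)F(q,q',q)+\eta F(q,q',q').
$$
If $F(q,q',q)>F(r,r,r)$, then for small $\eta$ the rule strictly prefers the first query. The posterior does not change, so this choice repeats forever.

Suppose instead that no such triple exists. Put $\tilde\alpha(q)=\alpha(q)\|q\|_3$ and $\tilde\omega(q)=\omega(q)\|q\|_3$. Then for all $q\ne q'$ and all $r$,
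$$
\tilde\alpha(q)\tilde\alpha(q')\tilde\omega(q)\,\mathcal A(q,q',q)\le\tilde\alpha(r)^2\tilde\omega(r).\tag{17}
$$
Set $r=q$. By (16), for nearby $q,q'$,
$$
\log\tilde\alpha(q')-\log\tilde\alpha(q)\le-\log\mathcal A(q,q',q)=O(\|q-q'\|_1^2).
$$
Divide any segment in $\Delta$ into $k$ equal pieces and sum this inequality. The increase of $\log\tilde\alpha$ along the segment is at most $O(1/k)$ for all large $k$, so it is at most zero. The same holds in the reverse direction, so $\tilde\alpha$ is constant.

Now let $q'\to q$ in (17). This gives $\tilde\omega(q)\le\tilde\omega(r)$ for all $q,r$, so $\tilde\omega$ is constant too.

*Sufficiency.* If both functions are constant, the rule maximizes
$$
\Gamma_n(x)=\mathbb E_n\big[d(\theta,\theta')\big(1-\mathcal A(P_\theta(x),P_{\theta'}(x),P_{\theta''}(x))\big)\big].
$$
For every triple with $d(\theta,\theta')>0$, some query has $\mathcal A<1$. There are finitely many triples and queries. Averaging over queries therefore gives $\Gamma_n(x_{n+1})\ge c_0D_n$, for a deterministic $c_0>0$ depending on the problem.

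Let $I_n$ be the mutual information between the parameter and $y_{n+1}$ under $\pi_n$. Pinsker's inequality, applied relative to the predictive distribution, gives $\mathbb E_n\|P_\theta(x_{n+1})-P_{\theta'}(x_{n+1})\|_1^2\le8I_n$. By (16) and $d\le1$, we get $\Gamma_n(x_{n+1})\le24CI_n$.

By the chain rule, $\sum_n\mathbb EI_n$ is at most the entropy of the prior. Thus $\sum_n\mathbb ED_n<\infty$, and $D_n\to0$ almost surely. ∎

### B.10 Proof of Theorem 11

The Hölder rule maximizes $\mathbb E_n[f(1-\mathcal A)]$. We claim that, for every unit $x$,
$$
c\,v_n(x)\le\mathbb E_n[f(1-\mathcal A)]\le K\,v_n(x).\tag{18}
$$
The upper bound follows from (16) and (5), since the response distribution is Lipschitz in the logit.

For the lower bound, (15) gives
$$
1-\mathcal A\ge\chi:=\tfrac16\sum_y\bar q_y(\bar q_y-\bar q''_y)^2.
$$
The quantity $\chi$ does not involve $\theta'$, so (6) yields $\mathbb E_n[f\chi]\ge\frac12\mathbb E_n\chi$. For $|\ell|\le R$, the coordinates of $\bar q$ are bounded away from zero, and $\ell=\log(\bar q_1/\bar q_{-1})$. Therefore $\chi\ge c(\ell-\ell'')^2$ when $|\ell|,|\ell''|\le R$. By Lemma 2(a) and the density bound, with probability at least $\frac12\cdot\frac14$ both logits lie in $[-R,R]$ and differ by at least $\sqrt{v_n(x)}/8$. This proves (18).

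Since $\mathcal X$ spans $\mathbb R^p$, (18) and Lemma 2(b) imply
$$
r_n\ge cv_n\ge c\max_{x\in\mathcal X}x^\top\Lambda_n^{-1}x\ge c/\lambda_{1,n}\ge c(\det\Lambda_n)^{-1/p}.
$$
We have $(1+r_n)^{1/p}\ge1+r_n/(2p)$. By (4), $(\det\Lambda_n)^{1/p}$ therefore increases by at least a positive constant in every round, so $\det\Lambda_n\ge(cn)^p$. All eigenvalues are at most $1+n$, which forces $\lambda_{1,n}\ge cn$.

Lemma 2(b) and (d) now give $D_n=O(n^{-1/2})$. The matching lower bound holds for every strategy, as noted after Lemma 2. ∎
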